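# ON THE NUMBER OF DESCENT STEPS NEEDED TO MINIMIZE THE VALUE-AT-RISK

Claude

*Autonomous unpublished manuscript*

**Abstract** Pflug proposed to minimize the value-at-risk (VaR) of a portfolio through a sequence of linear programs of conditional value-at-risk (CVaR) type. We bound the efficiency of all methods whose steps, like his, follow segments on which the VaR does not exceed its current value. For a fixed level, a fixed number $k\ge3$ of assets and $N$ equally likely scenarios (repetitions allowed), the least number of such steps needed to reach a local minimizer is $N^{k-1-o(1)}$ in the worst case. The lower bound holds for problems with only one local minimizer, and for a start at the CVaR-optimal portfolio. If $k$ grows, $O(k^3)$ scenarios can force $2^{k-2}$ steps.

**Keywords:** Value-at-Risk, Conditional Value-at-Risk, Descent methods, Lower bounds, Hyperplane arrangements

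## Introduction

Let $\xi^1,\dots,\xi^N\in\mathbb R^k$ be equally likely return scenarios, not necessarily distinct. The loss of a portfolio $x$ in scenario $i$ is $\ell_i(x)=-x^T\xi^i$, and the feasible portfolios form the polytope

$$X=\Big\{x\ge0:\ x^T\mathbb 1=1,\ \frac1N\sum_i x^T\xi^i\ge\mu\Big\}.$$

For $0<\alpha<1$, let $V(x)$ be the $\mathrm{VaR}_\alpha$ of the loss, i.e. the $\lceil\alpha N\rceil$-th smallest of the $\ell_i(x)$. With $I(x,c)=\{i:\ell_i(x)>c\}$ we have

$$V(x)\le c\quad\text{iff}\quad |I(x,c)|\le(1-\alpha)N. \tag{1.1}$$

The $\mathrm{CVaR}_\alpha$ is the average of the quantiles of the loss above level $\alpha$. One linear program minimizes it (Rockafellar and Uryasev (2000)). Pflug (2000) suggested looking for local minimizers of the nonconvex function $V$ among the fixpoints of the related programs

$$P(c,I)\quad\left\|\begin{array}{ll}\text{Minimize (in }x,a,z)& a+\frac1{(1-\alpha)N}\Big[\sum_{i\notin I}z_i+|I|(c-a)\Big]\\ \text{subject to}& z_i\ge \ell_i(x)-a,\quad z_i\ge0\qquad (i\notin I)\\ &\ell_i(x)\ge c\qquad (i\in I)\\ & a\le c,\quad x\in X.\end{array}\right.$$

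We ask how much could be gained by choosing the convex subproblems in the best possible way.

**Definition.** A move from $x\in X$ to $x'\in X$ is a *descent step* if $V\le V(x)$ on the whole segment $[x,x']$. A *descent sequence* is a finite succession of descent steps.

**Proposition 1.** The move from $x$ to $x'$ is a descent step in each of the following cases:

(i) $G(x')\le G(x)=V(x)$ for some convex $G:X\to\mathbb R\cup\{\infty\}$ with $G\ge V$.

(ii) $x'$ is the portfolio in a solution of $P(c,I)$, where $c=V(x)$ and $I=I(x,c)$.

**Proof.** In case (i), $V\le G\le G(x)$ on the segment.

In case (ii), $(x,c,0)$ is feasible and has objective value $c$. So every $\tilde x\in[x,x']$ belongs to a feasible triple $(\tilde x,a,z)$ with value at most $c$. Let $J=I(\tilde x,c)\setminus I$. If $J$ is empty, then $|I(\tilde x,c)|\le|I|\le(1-\alpha)N$. Otherwise $\sum_{i\notin I}z_i>|J|(c-a)$, whence

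$$(|I|+|J|)(c-a)<(1-\alpha)N(c-a).$$

Since $a\le c$, this gives $|I|+|J|<(1-\alpha)N$. In both cases $V(\tilde x)\le c$ by (1.1). □

Case (i) includes the method which discards the currently worst $N-\lceil\alpha N\rceil$ scenarios and minimizes the largest remaining loss. It also includes the method which writes $V$ as a difference of multiples of two CVaRs and linearizes the second one. Proximal terms or trust regions may be added.

Let $T_{k,\alpha}(N)$ be the least number $t$ such that, for all data and all feasible starting portfolios, some descent sequence of at most $t$ steps ends in a local minimizer of $V$. Our main result (Propositions 2 and 5) is that for fixed $k\ge3$, fixed $\alpha$ and large $N$,

$$N^{\,k-1-O(1/\log\log N)}\ \le\ T_{k,\alpha}(N)\ \le\ \sum_{j=0}^{k-1}\binom Nj. \tag{1.2}$$

The right side bounds the number of all index sets $I(x,c)$ for one cut-off point $c$. Thus no choice of descent steps, whatever computation goes into it, has a smaller exponent than the enumeration of these sets. In our examples every local minimizer is global, so that this property, which $V$ then shares with CVaR, does not help.

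Iterative CVaR methods were developed by Larsen, Mausser and Uryasev (2002), and a difference-of-convex method by Wozabal (2012). Benati and Rizzi (2007) showed that global mean-VaR optimization is NP-hard. For general nonsmooth functions, Tian and So (2025) prove hardness of testing local optimality, and Kornowski, Padmanabhan and Shamir (2024) prove oracle lower bounds for local guarantees. These hardness results concern growing dimension. The bound (1.2) holds in fixed dimension and needs no complexity assumption or restriction on access to the data. We know of no earlier lower bound for VaR which covers all descent methods.

We borrow two ideas. Jarre (2013) bounded from below the number of segments in any descent path of a quartic polynomial due to Nesterov, and we count steps in the same way. Balogh, Regev, Smyth, Steiger and Szegedy (2004) constructed monotone paths with $n^{2-o(1)}$ turns on $n$ lines in the plane, by a recursion over many scales in which lines are reused. Section 3 builds on this idea. However, a long path in an arrangement does not suffice here, because the arrangement also contains shortcuts. We have to exclude all shortcuts and all dead ends, in any dimension, by a single count of exceedances.

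## 1. AN UPPER BOUND

**Proposition 2.** From every $x\in X$, some descent sequence of at most $\nu=\sum_{j=0}^{k-1}\binom Nj$ steps leads to a local minimizer of $V$.

**Proof.** Let $c=V(x)$ and $S=\{x'\in X:V(x')\le c\}$. For each index set $I(x',c)$ with $x'\in S$ choose one representative $x'$. For small $\delta>0$, these representatives lie in different open cells of the arrangement of the hyperplanes $\ell_i=c+\delta$ in the $(k-1)$-dimensional space $x^T\mathbb 1=1$. So there are at most $\nu$ such index sets $I$. By (1.1), $S$ is the union of the corresponding polytopes

$$X_I=\{x'\in X:\ \ell_i(x')\le c\text{ for all } i\notin I\}.$$

Let $x^*$ minimize $V$ on the component of $S$ containing $x$. As $S$ has finitely many components, all compact, $x^*$ is a local minimizer on $X$. It can be joined to $x$ by a polygonal path in $S$.

Every such path can be replaced by one of no greater length with at most $\nu$ segments. Indeed, take a polytope $X_I$ containing an initial piece of the path, go straight to the last point of the path in $X_I$, and repeat. No polytope is used twice. By compactness there is therefore a shortest polygonal path from $x$ to $x^*$ in $S$ with at most $\nu$ segments.

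Delete the inner vertices at which this path does not bend. At each remaining inner vertex $V=c$, for otherwise a neighborhood of the vertex in $X$ would lie in $S$ and the corner could be cut. Hence every segment is a descent step. □

For $k=2$ the components of $S$ are intervals, and one step suffices. From now on $k\ge3$.

## 2. CHAINS AND THEIR VAR FUNCTIONS

In all examples $\mu$ is so small that the return constraint is redundant. Put $d=k-1\ge2$ and identify a portfolio with $y=(x_1,\dots,x_d)$. Then $X$ becomes

$$\Delta=\{y\ge0:\sigma(y)\le1\},\qquad \sigma(y)=y_1+\dots+y_d=1-x_k.$$

We call $\sigma(y)$ the *height* of $y$. Because of the budget equation, every affine function on $\Delta$ is the loss function of some scenario.

**Definition.** A *chain* with *joints* $v_0,\dots,v_q$ is a union $\Gamma=K_1\cup\dots\cup K_q$ of polytopes such that $v_{j-1}$ is the only lowest point and $v_j\ne v_{j-1}$ is the only highest point of $K_j$. The chain is *proper* if $\Gamma\subseteq\Delta$, $v_0=0$, $\sigma(v_q)=1$ and no three consecutive joints are collinear.

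**Definition.** A set $\Gamma\subseteq\Delta$ is a *threshold set of size* $n$ if there are $n$ closed half-spaces, repetitions allowed, and an integer $r$ such that $\Gamma$ consists of the points of $\Delta$ lying in at least $r$ of them.

**Proposition 3.** Let the proper chain $\Gamma$ be a threshold set of size $n$, and let $\min(\alpha,1-\alpha)N\ge2n+1$. Then there are $N$ scenarios with the following properties:

(i) $V\ge1-\sigma$, $V(0)=1$ and $V(v_q)=0$. The point $v_q$ is the only local minimizer of $V$.

(ii) The point $0$ is the only minimizer of $\mathrm{CVaR}_\alpha$.

(iii) If $J$ joints have heights in $(\sigma(y'),\sigma(y'')]$, then every descent sequence from $y'$ to $y''$ has at least $J/2$ steps.

**Proof.** Write the half-spaces as $\{g_i\le0\}$ with affine $g_i$. Since $\emptyset\neq\Gamma\ne\Delta$, we have $1\le r\le n$. Let $\psi(y)$ be the positive part of the $r$-th smallest of the $g_i(y)$. This function is continuous and piecewise affine, and its zero set in $\Delta$ is $\Gamma$.

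Subdivide $\Delta$ into finitely many polytopes on which $\psi$ is affine, and let $\psi_0$ be the least positive value of $\psi$ at their vertices. Choose $\delta>0$ such that no line meets the $\delta$-balls around three consecutive joints. The only point of $\Gamma$ at height $\sigma(v_j)$ is $v_j$. By compactness we can therefore choose $M>2/\psi_0$ such that, for all $j$ and all $y\in\Delta$,

$$\sigma(y)=\sigma(v_j)\ \text{ and }\ \psi(y)\le2/M\quad\text{imply}\quad\|y-v_j\|<\delta. \tag{1.3}$$

We construct scenarios for which

$$V=\min(1+\sigma,\ W),\qquad W=1-\sigma+M\psi. \tag{1.4}$$

Take the $n$ losses $1-\sigma+Mg_i$ and $n-r+1$ copies of $1-\sigma$. Their $(n-r+1)$-th largest is $W$, and this is also their $(n+1)$-th smallest. After adding $n+1$ copies of $1+\sigma$, the $(n+1)$-th smallest is $\min(1+\sigma,W)$. Now add $\lceil\alpha N\rceil-n-1$ constant losses below all the previous ones, and $N-\lceil\alpha N\rceil-(2n-r+1)$ copies of a constant loss $H$ above them. By the assumption on $N$, the first number is nonnegative and the second is positive. This gives $N$ scenarios satisfying (1.4).

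The inequality and the two values in (i) follow from (1.4). It remains to find a direction of strict decrease at every $y\ne v_q$. There are three cases.

- $W(y)>1+\sigma(y)$. Then $y\ne0$, and $V$ decreases towards $0$.

- $W(y)\le1+\sigma(y)$ and $\psi(y)>0$. Then $\psi(y)\le2/M<\psi_0$. Write $y$ as a convex combination, with positive weights, of vertices of one polytope of the subdivision. One of these vertices has $\psi\ge\psi_0$ and another has $\psi=0$. Shifting weight from the first to the second changes $W$ at a rate of at most $1-M\psi_0<0$.

- $\psi(y)=0$. Then $y\in K_j\setminus\{v_j\}$ for some $j$, and $W=1-\sigma$ decreases along $[y,v_j]$.

In the last two cases $V(y)=W(y)$ and $V\le W$, so $V$ decreases as well. This proves (i).

To obtain (ii), replace one copy of $H$ by $H+\Lambda\sigma$ with $\Lambda>0$. Only the largest loss changes, and $V$ is unaffected. The CVaR increases by $\Lambda\sigma/((1-\alpha)N)$. Before this change it was a Lipschitz function of $y$, and $\sigma(y)=\|y\|_1$ on $\Delta$. So $0$ is its only minimizer if $\Lambda$ is large.

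For (iii), let $v_j$ be one of the $J$ joints, and let $y$ be any point at height $\sigma(v_j)$ on a segment of the descent sequence. Then

$$V(y)\le V(y')\le1+\sigma(y')<1+\sigma(y).$$

Hence $W(y)=V(y)\le2$, and $\|y-v_j\|<\delta$ by (1.3). By the choice of $\delta$, one segment attains at most two of the $J$ heights. The whole sequence attains all of them. □

## 3. LONG CHAINS FROM FEW HALF-SPACES

We build the chain recursively. At each stage, $L$ copies of the previous chain are placed in a row and linked by oblique slabs. The distances and slopes are chosen so that one slab supplies the links in many different rows.

**Proposition 4.** Let $d\ge2$, $B\ge1$ and $L>d$ be integers, and put

$$h=B(d+1)^B,\qquad D=dBh,\qquad E=(B+d+1)h.$$

There is a proper chain $\Gamma$ such that

(i) every open subinterval of $(0,1)$ of length greater than $2/(L-1)$ contains the heights of at least $2L^{D-1}$ joints;

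(ii) $\Gamma$ is a threshold set of size at most $2^{2D+d+1}(dL)^E$.

What matters here is that $D/E\to d$ as $B\to\infty$.

**Proof.** *The scales.* Divide the stages $i=1,\dots,D$ into $B$ consecutive blocks of $dh$ stages. For $i$ in block $b$ let

$$\gamma_i=(d+1)^{B-b},\qquad e_i=e_{i-1}+(d+1)\gamma_i,\qquad p_i=L^{e_i},$$

where $e_0=0$. Index the coordinates of $\mathbb R^d$ and the unit vectors $u_i$ modulo $d$. Define

$$s_0=\mathbb 1,\qquad s_i=s_{i-1}+(L-1)p_iu_i,\qquad w_i=\sum_{\rho=0}^{d-1}L^{\rho\gamma_i}u_{i-\rho},$$

and let $Q_i$ be the box $\{y:0\le y\le s_i\}$. Coordinate $i$ of $w_i$ equals $1$, and the others are integers greater than $1$. We claim that

$$w_i^Ts_{i-1}<p_i. \tag{1.5}$$

A coordinate of $s_{i-1}$ which was last increased at stage $j$ is at most $L^{e_j+1}$. One which was never increased equals $1$. Consider the $d$ terms of the scalar product.

- The term $\rho=0$ is at most $L^{e_{i-1}+1}\le L^{e_i-1}$.
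- If $1\le\rho<i$, then $e_i-e_{i-\rho}\ge\rho(d+1)\gamma_i$, since the $\gamma_j$ are nonincreasing. The term is at most $L^{\rho\gamma_i+e_{i-\rho}+1}\le L^{e_i-1}$.
- If $\rho\ge i$, the term is $L^{\rho\gamma_i}\le L^{e_i-1}$.

Since $d<L$, (1.5) follows. In particular $u_i^Ts_{i-1}\le\sigma(s_{i-1})<p_i$.

*The chain.* Let $\Gamma_0=Q_0$. Let $\Gamma_i\subseteq Q_i$ be the union of the copies $ap_iu_i+\Gamma_{i-1}$ for $0\le a\le L-1$, and of the links

$$C_{i,a}=\{y\in Q_i:\ ap_i+w_i^Ts_{i-1}\le w_i^Ty\le(a+1)p_i\},\qquad 0\le a\le L-2.$$

By (1.5), $C_{i,a}$ contains the points $v=ap_iu_i+s_{i-1}$ and $v'=(a+1)p_iu_i$. Write

$$\sigma(y)=w_i^Ty-(w_i-\mathbb 1)^Ty.$$

The vector $w_i-\mathbb 1$ vanishes in coordinate $i$ and is positive in all others. In those other coordinates, the points of $Q_i$ lie between $0$ and $s_{i-1}$. It follows that $v$ is the only lowest and $v'$ the only highest point of $C_{i,a}$.

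By induction, $\Gamma_i$ is a chain from $0$ to $s_i$ in which $L^i$ unit cubes alternate with links. It has $2L^i$ joints. The differences of consecutive joints alternate between $\mathbb 1$ and vectors $p_ju_j-s_{j-1}$. The latter have coordinates of both signs, so no three consecutive joints are collinear. Thus $\Gamma=\Gamma_D/\sigma(s_D)$ is a proper chain.

Let $\pi=p_D/\sigma(s_D)$, so that $1/L\le\pi\le1/(L-1)$. After scaling, the $a$-th copy of $\Gamma_{D-1}$ has its heights in $[a\pi,(a+1)\pi]$. Every interval as in (i) contains one of these ranges. This proves (i).

*A description by slabs.* The copies of $Q_i$ which occur in $Q_D$ have their lowest corners in

$$O_i=\Big\{\sum_{j=i+1}^Da_jp_ju_j:\ a_j\in\{0,\dots,L-1\}\Big\}.$$

For $1\le i\le D$ put

$$\begin{aligned}R_i&=\bigcup_{o\in O_{i-1}}\{y:\ 0\le u_i^T(y-o)\le u_i^Ts_{i-1}\},\\ C_i&=\bigcup_{o\in O_{i-1}}\{y:\ w_i^Ts_{i-1}\le w_i^T(y-o)\le p_i\}.\end{aligned}$$

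For $o\in O_{i-1}$, both $u_i^To$ and $w_i^To$ are integer multiples of $p_i$. So within each of these two unions, any two slabs are equal or disjoint.

Fix $o\in O_i$. The set $R_i$ meets $o+Q_i$ exactly in the $L$ boxes $o+ap_iu_i+Q_{i-1}$. The slabs of $C_i$ have the form

$$ap_i+w_i^Ts_{i-1}\le w_i^T(y-o)\le(a+1)p_i$$

with integer $a$, and all of $a=0,\dots,L-1$ occur. On $o+Q_i$, the function $w_i^T(y-o)$ ranges from $0$ to $(L-1)p_i+w_i^Ts_{i-1}$. Hence the slabs with $0\le a\le L-2$ cut out the links $o+C_{i,a}$. Those with $a=-1$ and $a=L-1$ meet the box only in its lowest and highest corner, which belong to $o+\Gamma_i$. The others miss the box.

Define $A_0=\mathbb R^d$ and $A_i=C_i\cup(R_i\cap A_{i-1})$. By what was just shown, induction gives $(o+Q_i)\cap A_i=o+\Gamma_i$ for all $o\in O_i$. In particular

$$\Gamma_D=Q_D\cap A_D. \tag{1.6}$$

*The number of slabs.* Each coordinate is used in $D/d\le E$ stages, so $R_i$ has at most $L^E$ distinct slabs. The slabs of $C_i$ correspond to the values of

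$$w_i^To=\sum_{j=i}^Da_jL^{\,e_j+\rho(j)\gamma_i},\qquad o\in O_{i-1}, \tag{1.7}$$

where $\rho(j)\in\{0,\dots,d-1\}$ is the residue of $i-j$ modulo $d$.

We count the distinct exponents in (1.7). The block of $i$ contributes at most $dh$. In a later block, $\gamma_j$ has a constant value $\gamma$, and $\gamma_i=t(d+1)\gamma$, where $t\le(d+1)^B$ is a nonnegative integer power of $d+1$. Up to an additive constant, the exponents from this block are

$$(d+1)\gamma\,\big(j+t\rho(j)\big).$$

Since $t\equiv1 \pmod d$, all the numbers $j+t\rho(j)$ are congruent to $i$ modulo $d$. They lie among $d(h+t)$ consecutive integers, and so take at most $h+t$ values. The total number of exponents is therefore at most

$$dh+B\big(h+(d+1)^B\big)=E.$$

Each exponent comes from at most $d$ indices $j$, one for each value of $\rho(j)$. After collecting terms, each coefficient in (1.7) is thus an integer in $[0,dL)$. Consequently $C_i$ has at most $(dL)^E$ distinct slabs.

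*The threshold.* We use the standard way of expressing nested unions and intersections by powers of two. Suppose that

$$A=\{f\ge r\},\qquad f=\sum_{j=1}^J2^{j-1}\mathbb 1_{F_j},\qquad 0\le r\le2^J.$$

Then for any set $F$,

$$A\cup F=\{f+2^J\mathbb 1_F\ge r\},\qquad A\cap F=\{f+2^J\mathbb 1_F\ge r+2^J\},$$

and both representations are again of the supposed form. Start from $A_0$ with $J=r=0$, and note that $Q_D$ is an intersection of $d$ slabs. By (1.6), $\Gamma_D$ has such a representation with $J=2D+d$, in which each $F_j$ is a disjoint union of at most $(dL)^E$ closed slabs.

Finally, the indicator of a closed slab is the sum of the indicators of two closed half-spaces, minus $1$. Counted with multiplicities, at most $2^{J+1}(dL)^E$ half-spaces occur. Scaling gives (ii). □

## 4. LOWER BOUNDS FOR DESCENT METHODS

Let $x^\circ=(0,\dots,0,1)$ be the portfolio which corresponds to $y=0$. Combining the last two propositions gives the main result.

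**Proposition 5.** Let $k\ge3$ and $0<\eta\le1/2$. There are constants $C=C(k)$ and $m_0=m_0(k,\eta)$ such that, whenever $m=\min(\alpha,1-\alpha)N\ge m_0$, there are $N$ scenarios for $k$ assets with the following properties:

(i) $V$ has exactly one local minimizer, and its value there is $0$.

(ii) $x^\circ$ is the only $\mathrm{CVaR}_\alpha$-optimal portfolio, and $V(x^\circ)=1$.

(iii) Every descent sequence which starts at a portfolio with $x_k\ge2\eta$, for instance at $x^\circ$, and ends at a portfolio with $V\le\eta$ has at least

$$m^{\,k-1-C/\log\log m}$$

steps.

**Proof.** All implied constants depend only on $d=k-1$. In Proposition 4 take

$$B=\Big\lfloor\frac{\log\log m}{3\log(d+1)}\Big\rfloor .$$

Then $(d+1)^B\le(\log m)^{1/3}$, so $D$ and $E$ are $O(\sqrt{\log m})$. Let $L$ be the largest integer with $2^{2D+d+3}(dL)^E\le m$. Since $D\le dE$, we get for large $m$

$$\log L\ge\frac{\log m}{E}-O(1).$$

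In particular, $L>d$ and $2/(L-1)<\eta$ if $m$ is large enough. The size $n$ of the chain satisfies $2n+1\le m$. So Proposition 3 applies and gives (i) and (ii).

A sequence as in (iii) starts at height at most $1-2\eta$. Since $V\ge1-\sigma$, it ends at height at least $1-\eta$. By Propositions 4 (i) and 3 (iii) it has at least $L^{D-1}$ steps. Now $(D-1)/E\ge d-O(1/B)$, and therefore

$$\log L^{D-1}\ge\big(d-O(1/B)\big)\log m-O(D)\ge\Big(d-\frac C{\log\log m}\Big)\log m .$$

□

For fixed $\alpha$, Propositions 2 and 5 yield (1.2). The starting portfolios in (iii) fill the fraction $(1-2\eta)^{k-1}$ of the simplex. So for small $\eta$ the bound also applies, with probability close to one, to a uniformly random start.

### 4.1 A GROWING NUMBER OF ASSETS

Proposition 5 needs $N$ to be large compared with $k$. For polynomially many scenarios we use the path of Klee and Minty (1972), which turns out to be a small threshold set.

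**Proposition 6.** Let $k\ge3$ and $\min(\alpha,1-\alpha)N\ge3k^3$. There are $N$ scenarios for which $V$ has exactly one local minimizer, $x^\circ$ is the only $\mathrm{CVaR}_\alpha$-optimal portfolio, and every descent sequence from $x^\circ$ to the local minimizer has at least $2^{k-2}$ steps.

**Proof.** For $z\in\mathbb R^d$ put $z_0=0$ and

$$\lambda_j=z_j-z_{j-1}/3,\qquad\lambda_j'=1-z_{j-1}/3-z_j .$$

The Klee–Minty cube is given by $\lambda_j\ge0$ and $\lambda'_j\ge0$ for all $j$. In the coordinates $y_j=3^{j-d}\lambda_j$ we have $\sigma(y)=z_d$, so the cube lies in $\Delta$. Assign to each of its points a word whose $j$-th letter is $0$ if $\lambda_j=0$, is $1$ if $\lambda_j'=0$, and is $*$ otherwise. This is unambiguous, because $\lambda_j+\lambda_j'\ge1/3$ on the cube.

The Klee–Minty path follows the path of dimension $d-1$ on the facet $\lambda_d=0$, crosses to the facet $\lambda'_d=0$, and follows it backwards there. By induction it visits all $2^d$ vertices, and $z_d$ increases strictly along it from $0$ to $1$. Its edges are the words with a single star, where the star is either the first letter or is preceded by exactly $0\cdots01$ (possibly without zeros). No three vertices of a polytope are collinear, so the path is a proper chain.

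Let $\omega=d(d+1)/2$. For each $j$, take $j$ copies of each of the half-spaces

$$\{\lambda_j\le0\},\qquad\{\lambda_j'\le0\},\qquad\{\lambda_1+\dots+\lambda_{j-1}+\lambda_j'\le0\}.$$

A point of the cube lies in

$$\omega-\sum_{j:\ \text{letter }j\text{ is }*}j\ +\ b$$

of these $3\omega$ half-spaces. Here $b=i$ if its word begins with $i-1$ zeros followed by a one, and $b=0$ if there is no such $i$. If the first star has position $j$, then $b\le j-1$. Hence the count is at least $\omega-1$ exactly when there is no star, or there is a single star and $b=j-1$. These are the points of the path.

Add $3\omega$ copies of each half-space $\{\lambda'_j\ge0\}$ and raise the threshold to $3d\omega+\omega-1$. A point of $\Delta$ outside the cube then lies in at most $3d\omega$ half-spaces, which is too few. So the path is a threshold set of size $n=3\omega(d+1)$, and $2n+1\le3k^3$. Proposition 3 with $J=2^d-1$ gives at least $2^{d-1}$ steps. □

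### 4.2 THE SCOPE OF THE BOUNDS

The proof of Proposition 3 (iii) uses only that $V$ never exceeds its *initial* value along the segments. The lower bounds therefore also hold for nonmonotone methods with this property. They do not apply to methods which jump across regions of higher VaR, as smoothing (Gaivoronski and Pflug (2005)) or branch and cut (Pang and Leyffer (2004)) may do.

The examples contain repeated scenarios and returns of very different magnitudes, and we make no claim about typical data. Proposition 2 asserts the existence of a short sequence and does not bound the running time of a given method. We have not determined whether the term $O(1/\log\log N)$ in (1.2) can be removed.
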